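\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp dimension thresholds for exact search with round-robin $k$-d trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree answers an exact nearest neighbor query by backtracking through its cells and pruning those that are too far away. Bazzani and Dasgupta recently showed that, for bounded densities, pruning stops once the dimension $d$ is a large multiple of $\log n$, and they suggested that uniform data is the worst case. We determine how far this dimension can be lowered for the tree with round-robin median splits, when the query and the $n$ data points are independent samples from one absolutely continuous distribution on $[0,1]^d$.
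If the tree has $N$ leaves and $d \ge 2$, the worst distribution, which may depend on $n$, makes the search visit $\Theta(\min\{N, dN^{1-1/d}\})$ leaves in expectation, with absolute constants.
When $d \sim \kappa \log N/\log\log N$, the worst-case expected fraction of leaves visited tends to $0$ for $\kappa<1$, to exactly $1/2$ for $1<\kappa<2$, and to $1$ for $\kappa>2$.
Our examples in this range have density up to $\exp(n^{1+o(1)})$. This is nearly necessary: for densities at most $\exp(n^{1-\epsilon})$, the fraction tends to $0$ whenever $d=o(\log N)$.
Finally, for uniform data and leaf size $n^{o(1)}$, we find the sharp thresholds for visiting almost every leaf and every leaf. Numerically they are about $1.38\log_2 n$ and $1.92\log_2 n$.
\end{abstract}

\section{Introduction}

The $k$-d tree \cite{Bentley} stores $n$ points of $\R^d$ in a hierarchy of boxes. Each node divides its points in half at the median of one coordinate, until the leaves hold $n_0$ points each. We consider the round-robin version, in which the levels use the coordinates in cyclic order. We write $N=n/n_0$ for the number of leaves.

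\emph{Comprehensive search} uses this tree to find the Euclidean nearest neighbor of a query $q$. At each node it first searches the child on $q$'s side of the split. It then searches the other child if that child's cell is strictly closer to $q$ than the best data point seen so far. We measure its cost by the fraction $F$ of leaves that it visits. When $F$ is close to $1$, the search is no better than a linear scan.

Bazzani and Dasgupta \cite{BD} proved two bounds on this cost. If the density of the data is bounded by a constant, then $F=1$ with high probability once $d$ is a large enough multiple of $\log n$ \cite[Theorem~1]{BD}. If the data is uniform and $n_0$ is at least a large multiple of $\log n$, then with high probability only $2^{\OO(d)}$ leaves are visited \cite[Theorem~4]{BD}. They also suggested that uniform data is the worst case for $k$-d trees. This raises the question of whether some other distribution defeats pruning in dimension $o(\log n)$.

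We answer this question when the query is drawn from the same distribution as the data. Some such restriction is needed, since it is well known that data on a circle around $q$ defeats pruning already in the plane. Let $F^*$ be the supremum of $\E[F]$ over absolutely continuous distributions on $[0,1]^d$, and let
\[
m = N^{1/d}.
\]
For every leaf size and every $d\ge2$, with $N$ a power of two, we prove
\begin{align*}
\tfrac1{25}\min\{1,d/m\} \le F^* &\le 40\,d/m
&&\text{(Theorems \ref{thm:diagonal} and \ref{thm:general}),}\\
\tfrac12-m/d \le F^* &\le \tfrac12+81\sqrt d/m
&&\text{(Theorems \ref{thm:diagonal} and \ref{thm:half}),}\\
1-12\,m/\sqrt d \le F^* &
&&\text{(Theorem \ref{thm:sparse}).}
\end{align*}
So there are two transitions, one at $d\approx m$ and one at $d\approx m^2$. If $N\to\infty$ and $d\sim\kappa\log N/\log\log N$ for a constant $\kappa>0$, then $m=d^{1/\kappa+o(1)}$, and therefore
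\[
F^*\longrightarrow
\begin{cases}
0 & \text{if } \kappa<1,\\
1/2 & \text{if } 1<\kappa<2,\\
1 & \text{if } \kappa>2.
\end{cases}
\]
In these dimensions the bound of \cite{BD} for uniform data is only $N^{o(1)}$ leaves.

The distributions behind our lower bounds depend on $n$, and in the range above their densities are as large as $\exp(n^{1+o(1)})$. We show that nothing much tamer would work. If the density is at most $\exp(n^{1-\epsilon})$ for a fixed $\epsilon>0$, then $\E[F]\to0$ whenever $d=o(\log N)$ (Theorem~\ref{thm:density}). Within this class, uniform data is indeed the worst case up to a constant factor in the dimension at which pruning stops, for leaf sizes $n^{o(1)}$.

We also determine how far the conclusion $F=1$ can be extended when $n_0=n^{o(1)}$. For every distribution, it can hold with constant probability only if $d=\Omega(\log n)$ (Theorem~\ref{thm:general}). For uniform data and a uniform query it has a sharp threshold at about $1.92\log_2 n$, and the weaker conclusion $F=1-o(1)$ has one at about $1.38\log_2 n$ (Theorem~\ref{thm:uniform}). The bound in \cite{BD}, which holds for every fixed query, takes effect at about $18.4\log_2 n$.

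Apart from \cite{BD}, the closest earlier work is by Arya, Mount, and Narayan \cite{AMN}. They count visited cells when $n$ is exponential in $d$, for uniform data and the $L^\infty$ metric. Friedman, Bentley, and Finkel \cite{FBF} argued heuristically for logarithmic expected time in fixed dimension, with splits along the coordinate of largest spread. Chanzy, Devroye, and Zamora-Cura \cite{CDZ} analyzed trees grown by inserting uniform points one at a time. Experiments have long shown that thin cells slow down the search \cite{MM}. Limon \cite{Limon} measures this effect for round-robin splits and tests the rule of thumb that a $k$-d tree needs $n\gg2^d$. Theorem~\ref{thm:density} shows that a condition of this exponential form is sufficient for pruning. We do not know of an earlier sublinear bound for comprehensive search that covers all distributions.

Our proofs borrow three ideas. The count of leaves meeting a hyperplane is the one used for partial match and range queries \cite{Bentley,LW}. Lemma~\ref{lem:packing} is a version of Stone's cone argument \cite{Stone} with additive slack. The proof of Lemma~\ref{lem:separated} uses a random threshold tree, as in work on explainable clustering \cite{DFMR,MS}.

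All of our results concern the tree and the pruning test studied in \cite{BD}. We make no claim about other splitting rules, or about pruning with the bounding boxes of the stored points. The limiting value of $F^*$ inside the two windows $d=\Theta(m)$ and $d=\Theta(m^2)$ remains open.

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$ and $B_r(x)$ for the open Euclidean ball. We assume $d\ge2$ and, as in \cite{BD}, that $L=\log N$ is a positive integer. The $n$ data points and the query $q$ are iid from an absolutely continuous distribution on $[0,1]^d$. Almost surely no two of them agree in any coordinate.

The root cell is $[0,1]^d$. A node at depth $l<L$ splits coordinate $a=(l\bmod d)+1$. If it holds $2h$ points, its split value $s$ is the $h$-th smallest of their $a$-th coordinates. The left child receives the part of the cell with $x_a\le s$, and the right child receives the rest. We identify a leaf with its cell. Three elementary facts are used throughout.

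\begin{itemize}
\item[(P1)] Let $r^*$ be the distance from $q$ to its nearest neighbor. Every leaf $C$ with $\dist(q,C)<r^*$ is visited, because no node on the path to $C$ can be pruned.

\item[(P2)] Fix a depth $l$. Let $u$ be the node at that depth whose cell contains $q$, and let $\rho$ be the distance from $q$ to the nearest data point in $u$. Call a leaf \emph{outer} if it is not in the subtree of $u$. An outer leaf $C$ is visited only if $\dist(q,C)<\rho$.

Indeed, consider the last node on the path to $C$ that is searched second by its parent. It is tested after the search of $u$ has finished, so its distance from $q$ is less than $\rho$. The remaining steps to $C$ all go to $q$'s side of a split, and such steps do not change the distance.

\item[(P3)] Let $L_a$ be the number of levels that split coordinate $a$. For $t\in[0,1]$, the hyperplane $H_a(t)=\{x:x_a=t\}$ enters one child at these levels and both children at all other levels. It therefore meets a fraction $2^{-L_a}\in[\frac1{2m},\frac2m]$ of the leaves. In particular, the leaves meeting any axis-orthogonal hyperplane hold at most $2n/m$ data points.
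\end{itemize}

\section{Lower Bounds}

Our two worst-case examples come from one family of distributions $\mu_\lambda$, where $0<\lambda\le1$. Put
\[
\gamma=\frac1{16d},\qquad S=4dn,\qquad \eta=\gamma^{S+1}.
\]
To sample $x$ from $\mu_\lambda$, choose a \emph{scale} $t$ uniformly from $\{\gamma,\gamma^2,\dots,\gamma^S\}$, and independently choose $U$ uniformly from $[0,1]^d$. Call coordinate $a$ \emph{large} if $U_a>1-\lambda$, and set
\[
x_a=\begin{cases} t(1+U_a)/2 & \text{if $a$ is large,}\\ \eta U_a & \text{otherwise.}\end{cases}
\]
This distribution has density at most $\eta^{-d}=\exp(\OO(nd^2\log d))$.

The idea is that, seen from the query, all data points of smaller scale sit at the origin. The nearest neighbor ball therefore almost reaches the origin. Any cell that starts near the origin and extends along a large coordinate of $q$ enters this ball.

Call $q$ \emph{isolated} if no data point has the same scale as $q$. This fails with probability at most $n/S=1/(4d)$. Call a leaf \emph{long} in coordinate $a$ if its path turns right at every split of coordinate $a$, so that its $a$-th side ends at $1$. The turns leading to a uniformly random leaf are fair coins, independent of the data and the query. Hence such a leaf is long in coordinate $a$ with probability $2^{-L_a}\ge1/(2m)$, independently for different $a$.

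\subsection{Diagonal Data Lower Bound}

\begin{theorem}\label{thm:diagonal}
If the data and the query are drawn from $\mu_1$, then
\[
\E[F]\ge\frac12-\frac md
\qquad\text{and}\qquad
\E[F]\ge\frac1{25}\min\Big\{1,\frac dm\Big\}.
\]
\end{theorem}

\begin{proof}
Under $\mu_1$ every coordinate is large. By Lemma~\ref{lem:visit} below, an isolated query visits every leaf that is long in some coordinate and holds a point of smaller scale than $q$.

Let $p$ be a uniformly random data point. Its leaf $C$ is a uniformly random leaf. Reversing the order of the scales shows that, given that $q$ is isolated, $p$ has smaller scale than $q$ with probability exactly $1/2$. The probability that $C$ is long in no coordinate is at most $e^{-d/(2m)}$. Using $e^{-x}\le1/(ex)$ and $m\ge1$,
\[
\E[F]\ge\frac12\Big(1-\frac1{4d}\Big)-e^{-d/(2m)}\ge\frac12-\frac md .
\]

For the second bound, note that $q$ goes right at the root with probability $(n/2+1)/(n+1)\ge1/2$. So with probability at least $3/8$ it goes right and is isolated. In that case every point in the left subtree has smaller scale than $q$. The leaves that lie in the left subtree and are long in one of the coordinates $2,\dots,d$ form a fraction at least $\frac12(1-e^{-(d-1)/(2m)})$ of all leaves. By concavity,
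\[
\E[F]\ge\frac3{16}\big(1-e^{-d/(4m)}\big)
\ge\frac3{16}\big(1-e^{-1/4}\big)\min\Big\{1,\frac dm\Big\}
\ge\frac1{25}\min\Big\{1,\frac dm\Big\}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:visit}
Let the data and the query come from $\mu_\lambda$, and suppose $q$ is isolated and has scale $t$. Let $C$ be a leaf whose closure meets $[0,\gamma t]^d$. If $C$ is long in a coordinate that is large for $q$, then $C$ is visited.
\end{lemma}

\begin{proof}
Let $a$ be that coordinate. Take a point of the closure of $C$ in $[0,\gamma t]^d$ and raise its $a$-th coordinate to $q_a\ge t/2$. The resulting point $y$ is still in the closure of $C$. All coordinates are nonnegative, so
\[
\dist(q,C)^2\le\sum_{b\ne a}(q_b^2+y_b^2)\le\|q\|^2-\frac{t^2}4+d\gamma^2t^2<\|q\|^2-\frac{t^2}8 .
\]
Now let $p$ be a data point, and recall that $q\in[0,t]^d$. If $p\in[0,\gamma t]^d$, then
\[
\|q-p\|^2\ge\|q\|^2-2\langle q,p\rangle\ge\|q\|^2-2d\gamma t^2=\|q\|^2-\frac{t^2}8 .
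\]
Otherwise, since $q$ is isolated, some coordinate of $p$ is at least $t/(2\gamma)=8dt$. Then $\|q-p\|\ge(8d-1)t\ge\|q\|$. Thus $\dist(q,C)<r^*$, and (P1) applies.
\end{proof}

\subsection{Sparse Data Lower Bound}

The argument for $\mu_1$ stops at one half because it cannot use the leaves whose points have larger scale than $q$. To reach these leaves too, we make large coordinates so rare that the medians ignore them. Then almost every cell extends down to the origin, whatever the scales of its points. This needs $\lambda\ll1/m$. A typical leaf is long in about $d/m$ coordinates, and one of them must be large for $q$, which needs $\lambda\gg m/d$. Both conditions can be met when $d\gg m^2$.

\begin{theorem}\label{thm:sparse}
If the data and the query are drawn from $\mu_\lambda$ with $\lambda=1/\sqrt d$, then
\[
\E[F]\ge1-\frac{12\,m}{\sqrt d}.
\]
\end{theorem}

\begin{proof}
We may assume $2e\lambda m\le1/2$, since otherwise the bound is negative. Call a leaf \emph{low} if all split values on its path are at most $\eta$. Fix a sequence of $L$ turns. We claim that its leaf is low with probability at least $1-4e\lambda m$.

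Build an auxiliary $k$-d tree on the $n$ vectors $U$ that generated the data. Let $I_0\supset I_1\supset\dots\supset I_L$ be the sets of data indices along the fixed path in this tree. Call a depth $j<L$ \emph{bad} if at least half of the indices in $I_j$ are large in the coordinate split at depth $j$. If $j$ is not bad, the lower half of $I_j$ in that coordinate has no large entries. It is then also the lower half for the actual data, and the actual median is at most $\eta$. By induction, if no depth is bad, the actual tree has the same index sets along the path and its leaf is low.

Fix $j$, let $a$ be the coordinate split at depth $j$, and write $|I_j|=n2^{-j}=2h$. Condition on the $a$-th coordinates of all the vectors $U$. Consider a depth $i<j$ that splits a coordinate $b\ne a$. Permuting the $b$-th coordinates among the indices in $I_i$ preserves the joint distribution and leaves $I_0,\dots,I_i$ unchanged. So, given these sets, $I_{i+1}$ is a uniformly random half of $I_i$. It contains a given $h$-element subset of $I_i$ with probability at most $2^{-h}$.

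At most $L_a-1\le L/d$ of the depths $i<j$ split coordinate $a$. Hence a fixed set of $h$ indices lies in $I_j$ with conditional probability at most $2^{-h(j-L/d)}=(m2^{-j})^h$. All $h$ indices are large in coordinate $a$ with probability $\lambda^h$. Therefore
\[
P(j\text{ is bad})\le\binom nh(\lambda m2^{-j})^h\le\Big(\frac{en}{h}\,\lambda m2^{-j}\Big)^h=(2e\lambda m)^h .
\]
Different depths give different positive integers $h$. Summing the geometric series proves the claim.

Now let $C$ be a uniformly random leaf. If $C$ is low, its lowest corner lies in $[0,\eta]^d$, and $\eta\le\gamma t$ for every scale $t$. The probability that no coordinate is both long for $C$ and large for $q$ is $\prod_a(1-\lambda2^{-L_a})\le e^{-\lambda d/(2m)}$. By Lemma~\ref{lem:visit},
\[
1-\E[F]\le4e\lambda m+e^{-\lambda d/(2m)}+\frac1{4d}
\le\Big(4e+\frac2e+\frac14\Big)\frac m{\sqrt d}\le\frac{12\,m}{\sqrt d}. \qedhere
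\]
\end{proof}

\subsection{Uniform Data Thresholds}

For uniform data the thresholds can be located exactly. Define
\[
\psi(\theta)=\int_0^1\ln\Big(\int_0^1e^{-\theta(x-y)^2}dx\Big)dy,
\qquad
I(D)=\sup_{\theta\ge0}\big(-\theta D-\psi(\theta)\big).
\]
The function $\psi$ is smooth and strictly convex. As $\theta$ goes from $0$ to $\infty$, $-\psi'(\theta)$ decreases from $1/6$ to $0$, and $\psi(\theta)\to-\infty$. So for $0<D<1/6$ the supremum is attained, and $I$ decreases continuously and strictly from $\infty$ to $0$. For $c>0$, let $D(c)$ be the solution of $I(D)=(\ln2)/c$. Then $D(c)$ is increasing, and $cD(c)$ increases continuously from $0$ to $\infty$. Define $c_1<c_2$ by
\[
c_1D(c_1)=\frac1{24},\qquad c_2D(c_2)=\frac1{12}.
\]
Numerically, $c_1\approx1.38$ and $c_2\approx1.92$. The proof does not use these approximations.

\begin{theorem}\label{thm:uniform}
Let the data and the query be uniform on $[0,1]^d$. Suppose $n\to\infty$, $n_0=n^{o(1)}$, and $d/\log n\to c\in(0,\infty)$. Then $F\to0$ in probability if $c<c_1$, and $F\to1$ in probability if $c>c_1$. Moreover, $P(F=1)\to0$ if $c<c_2$, and $P(F=1)\to1$ if $c>c_2$.
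\end{theorem}

\begin{proof}
We first find the search radius. Take the coordinates of $q$ from one infinite iid sequence, and let $p$ be a data point. By the strong law of large numbers, almost surely
\[
\frac1d\ln\E\big[e^{-\theta\|p-q\|^2}\,\big|\,q\big]\to\psi(\theta)
\]
for all rational $\theta$. This extends to all real $\theta$ because both sides are $1$-Lipschitz. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} says that when such a limit is finite and differentiable on $\R$, a large deviation principle holds with the Legendre transform as its rate. Thus $P(\|p-q\|^2\le Dd\mid q)=e^{-d(I(D)+o(1))}$ for $0<D<1/6$. There are $n=e^{d((\ln2)/c+o(1))}$ independent data points, so $(r^*)^2/d\to D(c)$ in probability.

Take $l=\lceil\sqrt d\rceil$ in (P2). The node $u$ is determined by the first $l$ coordinates, so the other $d-l$ coordinates of its $n2^{-l}=n^{1-o(1)}$ points are iid uniform. The argument above applies to these coordinates, and the first $l$ add at most $l$ to any squared distance. Hence $\rho^2/d\to D(c)$ in probability as well. All but a fraction $2^{-l}=o(1)$ of the leaves are outer.

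Next we find the distances to the cells. Let $L'=\min\{L,d\}$. In the first $L'$ levels no coordinate is split twice, so each split value is a median of iid uniform variables. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all such splits at nodes with at least $\log^3n$ points are within $(\log n)^{-1/2}$ of $1/2$. Each path has only $\OO(\log\log n)$ smaller nodes. Label a node at depth $L'$ by $\sigma\in\{0,1\}^{L'}$, where $\sigma_a=1$ if its path turns away from $q$ in coordinate $a$. Then, simultaneously for all $\sigma$, its squared distance from $q$ is
\[
\sum_{a\le L'}\sigma_a\big(q_a-\tfrac12\big)^2+o(d).
\]
By the law of large numbers, with probability $1-o(1)$ this is $L'/24+o(d)$ for all but a fraction $o(1)$ of the labels. Its maximum is $L'/12+o(d)$, and so is its value at $\sigma=(1,\dots,1)$, whose leaves are outer.

If $c>1$, then eventually $L'=L=(1/c+o(1))d$. All four claims now follow from (P1) and (P2) by comparing $D(c)$ with $1/(24c)$ and $1/(12c)$.

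It remains to treat $c\le1$. Restrict the inner integral in $\psi$ to the half of $[0,1]$ that contains $y$, and apply Jensen's inequality. This gives $\psi(\theta)>-\ln2-\theta/24$ for all $\theta\ge0$, so $I(1/24)<\ln2$. Hence $D(1)<1/24$ and $c_1>1$. For $c\le1$ we have $L'/d\to1$, so almost all leaves have squared distance at least $d/24-o(d)$ from $q$. Since $D(c)\le D(1)<1/24$, (P2) gives $F\to0$ in probability.
\end{proof}

Our last example makes precise the familiar effect of thin cells. We will compare it with Theorem~\ref{thm:density}.

\begin{example}\label{ex:box}
Let the distribution be uniform on $[0,1]\times[0,\frac1{4n\sqrt d}]^{d-1}$, so that its density is $(4n\sqrt d)^{d-1}$. Suppose a leaf meets $H_1(q_1)$ and holds the data point $p$. Then it contains $(q_1,p_2,\dots,p_d)$, whose distance from $q$ is less than $1/(4n)$. With probability at least $1/2$, no data point has first coordinate within $1/(4n)$ of $q_1$. By (P1) and (P3), $\E[F]\ge1/(4m)$.
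\end{example}

\section{Upper Bounds}

All three upper bounds let each sample take a turn as the query. Let $X$ be the set consisting of the $n$ data points and the query. For $q\in X$, let $T_q$ be the tree built on $X\setminus\{q\}$, and let $F_q$ be the fraction of its leaves visited by the search for $q$. By exchangeability,
\[
\E[F]=\E[\bar F],\qquad\text{where}\qquad \bar F=\frac1{n+1}\sum_{q\in X}F_q .
\]
The proofs of Theorems~\ref{thm:general} and~\ref{thm:half} bound $\bar F$ for every set $X$ with no repeated coordinate values.

Given a depth $l$, put two points of $X$ in the same \emph{class} if they make the same first $l$ turns, each in its own tree. There are at most $2^l$ classes. Let $\rho_q$ be the radius in (P2) for the query $q$ and the tree $T_q$. Lemma~\ref{lem:classes} shows that the trees of all members of a class have the same outer leaves, holding the same points. It also shows that distinct members $q,q'$ of a class satisfy
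\begin{equation}\label{eq:spaced}
\|q-q'\|\ge\max\{\rho_q,\rho_{q'}\}.
\end{equation}
This lets us apply a packing bound (Lemma~\ref{lem:packing}) within each class.

\subsection{Distribution-Free Upper Bound}

\begin{theorem}\label{thm:general}
For every absolutely continuous distribution on $[0,1]^d$,
\[
\E[F]\le\frac{40\,d}m .
\]
If $d\le L$, then also $P(F=1)\le 20^dL/n$.
\end{theorem}

\begin{proof}
Call a leaf \emph{aligned} with $q$ if it meets $H_a(q_a)$ for some $a$. By (P3), the aligned leaves form a fraction at most $2d/m$ of all leaves. If a leaf is not aligned with $q$, then the point of its closure nearest to $q$ is a vertex.

We count the pairs $(q,C)$ in which $C$ is a visited leaf of $T_q$ that is not aligned with $q$. Let $l\in\{1,\dots,L\}$ be the first depth at which $C$ is outer for $q$. Given $l$, there are at most $2^l$ choices for the class of $q$. By Lemma~\ref{lem:classes} there are then $N2^{-l}$ choices for $C$, and there are $2^d$ choices for the nearest vertex $z$. By (P2) we have $\|q-z\|<\rho_q$. Lemma~\ref{lem:packing} with $\tau=0$ leaves at most $5^d$ choices for $q$ in the class. So there are at most $10^dLN$ pairs, and the visited leaves that are not aligned contribute at most $10^dL/n$ to $\bar F$.

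If $m<10$, the first claim is trivial. Otherwise, since $L=d\log m$, $n\ge m^d$, and $d\ge2$,
\[
\bar F\le\frac{2d}m+\frac{10^dL}n\le\frac{2d}m+\frac{100\,d\log m}{m^2}\le\frac{40\,d}m .
\]
If $d\le L$, a fraction $2^{-d}$ of the leaves turn away from $q$ at each of the first $d$ levels. None of them is aligned with $q$. Markov's inequality gives the second claim.
\end{proof}

\subsection{One-Half Upper Bound}

When $d\gg m$, almost every leaf is aligned with the query, and Theorem~\ref{thm:general} says nothing. The next result shows that about half of the leaves are still pruned as long as $d\ll m^2$.

The idea is that a point $p$ can rarely both be visited by many queries of smaller radius and visit many leaves itself. If a query $x$ of smaller radius visits the leaf of $p$, then $p$ is typically close to $x$ in all but about $d/m$ coordinates. Only a fraction of about $d/m^2$ of the leaves are aligned with $p$ in one of these coordinates. Visits by $p$ to the other leaves behave like visits to a vertex, and the packing bound shows that they are rare.

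\begin{theorem}\label{thm:half}
For every absolutely continuous distribution on $[0,1]^d$,
\[
\E[F]\le\frac12+\frac{81\sqrt d}m .
\]
\end{theorem}

\begin{proof}
Let $\epsilon=27\sqrt d/m$. We may assume $\epsilon\le1$. We may also assume $d\ge3$, since Theorem~\ref{thm:general} covers $d=2$. Choose $l$ with $1/\epsilon\le2^l<2/\epsilon$. Then $0\le l\le L$. Classes, radii, and outer leaves all refer to this depth.

For distinct $x,p\in X$, let $C_x(p)$ be the leaf of $T_x$ that holds $p$. Draw an arrow $x\to p$ if $C_x(p)$ is outer and $\dist(x,C_x(p))<\rho_x$. By (P2),
\[
F_x\le2^{-l}+\frac{|\{p:x\to p\}|}n .
\]
Sort $X$ by increasing radius, breaking ties arbitrarily. Let $\alpha_p$ be the number of arrows into $p$ from earlier points, and let $\beta_p$ be the number of arrows from $p$ to earlier points. If $p$ has $j$ predecessors, then
\[
\alpha_p+\beta_p=\max\{\alpha_p,\beta_p\}+\min\{\alpha_p,\beta_p\}\le j+\sqrt{\alpha_p\beta_p}.
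\]
Put $W=\sum_p\alpha_p\beta_p$. By the Cauchy--Schwarz inequality there are at most $n(n+1)/2+\sqrt{(n+1)W}$ arrows. Hence
\begin{equation}\label{eq:half}
\bar F\le\epsilon+\frac12+\sqrt{\frac W{n^2(n+1)}} .
\end{equation}

The number $W$ counts the triples $(x,p,y)$ with $x\to p\to y$ in which $x$ and $y$ precede $p$. We allow $x=y$. For an arrow $x\to p$, define
\[
J(x,p)=\{a:|p_a-x_a|>\rho_x\}.
\]
The box $C_x(p)$ contains $p$ and a point of $B_{\rho_x}(x)$. So for each $a\in J(x,p)$, it meets one of the two hyperplanes $H_a(x_a\pm\rho_x)$. Applying (P3) to these $2d$ hyperplanes in $T_x$ gives, for every $x$,
\begin{equation}\label{eq:J}
\sum_{p\,:\,x\to p}|J(x,p)|\le\frac{4dn}m .
\end{equation}

First we count the triples in which $C_p(y)$ meets $H_a(p_a)$ for some $a\in J(x,p)$. Given $x$ and $p$, (P3) applied to $T_p$ leaves at most $|J(x,p)|\cdot2n/m$ choices for $y$. By \eqref{eq:J}, there are at most $(n+1)\cdot8dn^2/m^2$ such triples.

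Now we count the remaining triples. Fix $x$, $y$, and the class of $p$. Since $x$ is not the last point, there are at most $n(n+1)2^l$ ways to do so. The leaf $C=C_p(y)$ is outer, so these choices determine it. Define a point $z$ as follows. For $a\in J(x,p)$, the value $p_a$ lies outside the $a$-th side of $C$, and we let $z_a$ be the nearest endpoint of that side. For $a\notin J(x,p)$, let $z_a=x_a$. Then
\[
\|p-z\|^2\le\dist(p,C)^2+d\rho_x^2<\rho_p^2+d\rho_x^2 .
\]
Each $z_a$ is either $x_a$ or an endpoint of the $a$-th side of $C$, so there are at most $3^d$ possibilities for $z$. Since $\rho_p\ge\rho_x$, we can apply Lemma~\ref{lem:packing} with $r=\rho_x$ and $\tau=\sqrt d$. It gives at most $(4\sqrt d+5)^d\le(9\sqrt d)^d$ choices of $p$ for each $z$.

Adding the two counts and using $n\ge m^d$ and $d\ge3$,
\[
\frac W{n^2(n+1)}\le\frac{8d}{m^2}+\frac{2^l(27\sqrt d)^d}n\le\epsilon^2+\frac2\epsilon\,\epsilon^d\le3\epsilon^2 .
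\]
Substituting into \eqref{eq:half} gives $\bar F\le\frac12+3\epsilon$.
\end{proof}

\subsection{Bounded Density Upper Bound}

The factor $d$ in Theorem~\ref{thm:general} is what allows pruning to fail in dimension $o(\log N)$. The next result removes it, at the price of a term that depends very weakly on the density.

\begin{theorem}\label{thm:density}
For every distribution on $[0,1]^d$ with density at most $M$,
\[
\E[F]\le252\max\bigg\{\frac1m,\ \Big(\frac{\log(nM)}n\Big)^{1/(d+2)}\bigg\}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\log(nM)\ge1$ and $w=(n/\Lambda)^{1/(d+2)}$. We may assume $\min\{m,w\}\ge21$, which implies $d\le L\le\Lambda$. Let $v=2^l$ be the largest power of two with $21v\le\min\{m,w\}$. We use classes and radii at depth $l$.

Put $\delta=\frac12(n^2M)^{-1/d}$. Since $\rho\ge r^*$, we have $P(\rho<\delta)\le nM(2\delta)^d=1/n$. So the points with $\rho_q<\delta$ contribute at most $1/n$ to $\E[\bar F]$. The other radii lie in $[\delta,\sqrt d]$. This interval is covered by at most $1+\log(\sqrt d/\delta)\le4\Lambda$ disjoint ranges of the form $[r,2r)$.

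Consider the points of one class whose radii lie in one range $[r,2r)$. Join two of them if their distance is less than $4vr$. By Lemma~\ref{lem:packing} with $\tau=4v$, each point has fewer than $(16v+5)^d\le(21v)^d$ neighbors. So we can color them with $(21v)^d$ colors in such a way that points of the same color satisfy
\[
\|q-q'\|\ge4vr\ge2v\max\{\rho_q,\rho_{q'}\}.
\]
Divide the points of each color into groups of size $v$ and at most one smaller group. Over all classes and ranges, this produces at most $(n+1)/v+4v\Lambda(21v)^d$ groups.

The members of a group $G$ have the same outer leaves, and these are leaves of a single tree. For each member, the other leaves form a fraction $1/v$ of its tree. By (P2) and Lemma~\ref{lem:separated},
\[
\sum_{q\in G}F_q\le\frac{|G|}v+2+\frac{4|G|}m .
\]
Summing over the groups gives
\[
\E[F]\le\frac1n+\frac3v+\frac4m+\frac{8v\Lambda(21v)^d}n\le\frac6v,
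\]
where the last step uses $21v\le m\le n$ and $(21v)^{d+2}\le n/\Lambda$. Finally, $v\ge\min\{m,w\}/42$.
\end{proof}

If $M\le\exp(n^{1-\epsilon})$ and $d=o(\log N)$, then both terms in Theorem~\ref{thm:density} tend to zero. By Theorem~\ref{thm:sparse}, this conclusion becomes false if the exponent $1-\epsilon$ is replaced by $1+\epsilon$.

The rate $1/m$ is also tight in a wide range. Suppose $d\ge\sqrt{\log n}$ and $M=2^{2^d}$. Then $\Lambda\le2^{d+2}$ and $n^{1/(d+2)}\ge m/4$, so $w\ge m/8$. For large $d$, Example~\ref{ex:box} has density at most this $M$. So the worst expected number of visited leaves over these densities is $\Theta(N^{1-1/d})$, compared with $\Theta(\min\{N,dN^{1-1/d}\})$ over all densities.

\section{Technical Lemmas}

\begin{lemma}\label{lem:classes}
Let $q$ and $q'$ be distinct points of the same class at depth $l$. Then $T_q$ and $T_{q'}$ have the same outer leaves, with the same cells and the same points, and \eqref{eq:spaced} holds.
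\end{lemma}

\begin{proof}
Let $u$ be the node of $T_q$ at depth $l$ whose cell contains $q$. Let $Y$ consist of $q$ and the data points of $u$. We show by induction on $l$ that $Y$, the cell of $u$, and the outer leaves depend only on $X$ and the first $l$ turns of $q$. For $l=0$ we have $Y=X$, and there are no outer leaves.

For the inductive step, write $|Y|=2h+1$ and list $Y$ as $y_1,\dots,y_{2h+1}$ in increasing order of the coordinate split at $u$. If $q$ is one of $y_1,\dots,y_h$, the split passes through $y_{h+1}$. Then $q$ turns left, the new set $Y$ is $\{y_1,\dots,y_{h+1}\}$, and the other child holds $y_{h+2},\dots,y_{2h+1}$. Otherwise the split passes through $y_h$. Then $q$ turns right, the new set $Y$ is $\{y_{h+1},\dots,y_{2h+1}\}$, and the other child holds $y_1,\dots,y_h$. In both cases the turn determines the split, the new set $Y$, and the whole subtree of the other child. This completes the induction.

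Since $q$ and $q'$ have the same set $Y$, each is a data point of the other's node. This gives \eqref{eq:spaced}.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $A\subset\R^d$ be a finite set with radii $\rho_x\ge r>0$, such that $\|x-x'\|\ge\max\{\rho_x,\rho_{x'}\}$ for distinct $x,x'\in A$. For any $z\in\R^d$ and $\tau\ge0$, at most $(4\tau+5)^d$ points $x\in A$ satisfy
\[
\|x-z\|^2<\rho_x^2+\tau^2r^2 .
\]
\end{lemma}

\begin{proof}
By comparing volumes, a closed ball of radius $R$ contains at most $(2R/s+1)^d$ points whose mutual distances are at least $s$. So at most $(4\tau+1)^d$ points of $A$ lie within distance $2\tau r$ of $z$.

Let $x=z+\alpha e$ and $x'=z+\beta e'$ be two other points that satisfy the inequality, where $e,e'$ are unit vectors and $\alpha\ge\beta>2\tau r$. Then
\[
(\alpha-\beta)^2+\alpha\beta\|e-e'\|^2=\|x-x'\|^2\ge\rho_x^2>\alpha^2-\tau^2r^2 .
\]
Hence $\alpha\beta\|e-e'\|^2>2\alpha\beta-\beta^2-\tau^2r^2\ge\frac34\alpha\beta$. The unit vectors are therefore more than $\sqrt3/2$ apart, so there are at most $(4/\sqrt3+1)^d\le4^d$ of them. Finally, $(4\tau+1)^d+4^d\le(4\tau+5)^d$.
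\end{proof}

\begin{lemma}\label{lem:separated}
Let $G\subset\R^d$ be a set of at most $v$ points with positive radii, such that $\|x-x'\|\ge2v\max\{\rho_x,\rho_{x'}\}$ for distinct $x,x'\in G$. For each leaf $C$ of a round-robin $k$-d tree with $N$ leaves, let $g(C)$ be the number of balls $B_{\rho_x}(x)$, $x\in G$, that meet $C$. Then
\[
\frac1N\sum_Cg(C)\le2+\frac{4|G|}m .
\]
\end{lemma}

\begin{proof}
We partition $\R^d$ at random into regions that contain one point of $G$ each. While some region contains two or more points of $G$, let $p,p'$ be the farthest pair in it, and let $\Delta=\|p-p'\|$. Choose coordinate $a$ with probability $(p_a-p'_a)^2/\Delta^2$, choose $t$ uniformly between $p_a$ and $p'_a$, and cut that region along $H_a(t)$. Almost surely this separates $p$ from $p'$, so the process ends after $|G|-1$ cuts.

By the Cauchy--Schwarz inequality, such a cut separates two given points $x$ and $y$ with probability at most
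\[
\sum_a\frac{|p_a-p'_a|\,|x_a-y_a|}{\Delta^2}\le\frac{\|x-y\|}\Delta .
\]
Let $x\in G$ and $y\in B_{\rho_x}(x)$. Whenever the region of $x$ is cut, it contains another point of $G$, so $\Delta\ge2v\rho_x$. There are fewer than $v$ cuts. Hence $y$ ends in the same region as $x$ with probability at least $1/2$. Choosing $y$ in $C\cap B_{\rho_x}(x)$ for each ball that meets $C$, we see that $C$ meets at least $g(C)/2$ regions in expectation.

On the other hand, a box that meets $j$ regions has points on both sides of at least $j-1$ cuts, so it meets the hyperplanes of those cuts. By (P3), each hyperplane meets at most $2N/m$ leaves. Summing over the leaves gives $\frac12\sum_Cg(C)\le N+|G|\cdot2N/m$.
\end{proof}

\end{document}
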